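# Reserve capacity for online multimodal bundling in mobility-as-a-service systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mobility-as-a-Service (MaaS) platform sells trips by distance, travel time and comfort, and chooses the mix of travel modes that delivers each trip. The mechanisms of Xi et al. (2020) pool all modes into one resource, so any feasible mix will do. We ask what this choice costs when each mode has its own capacity and the mix is fixed at booking. We assume that trips can be split continuously among modes and that the accepted requests could always be served together. We then determine the worst-case factor by which capacities must be enlarged. Without inconvenience constraints, the supremum over all fleets is exactly 3/2, and exactly $e$ if bookings can be cancelled. With inconvenience constraints and $M$ modes, the factor is $\Theta(\log M)$, and $\Theta(\sqrt M)$ if bookings can be cancelled. The last bound drops to $\Theta(\log M)$ when inconvenience per minute is strictly decreasing and strictly convex in speed. All upper bounds with cancellations are achieved by static rules, which use neither bids nor current loads.

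**Keywords:** Mobility-as-a-Service, Online resource allocation, Capacity augmentation, Convex order.

## 1. Introduction

A MaaS platform lets a traveller buy an outcome, such as 10 km in 30 minutes, without naming a vehicle. Xi et al. (2020) built two auctions on this idea, pay-as-you-go (PAYG) and pay-as-a-package (PAAP). A user states a distance, a travel time, a delay budget and an inconvenience tolerance. If she is accepted, she receives a *bundle* of minutes on several modes. Supply is a single pooled quantity, measured in speed-weighted distance.

In this study, we take the perspective of a regulator who must obtain those minutes from separate providers. A bundle promised now may take taxi time that a later user cannot do without. How much reserve capacity does the regulator need in order to commit to every bundle at booking, and how does this depend on the preferences that users may state?

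We review work on MaaS bundles (Section 1.1), mixtures with a prescribed mean (Section 1.2) and online load balancing (Section 1.3), and then state our contributions (Section 1.4).

### 1.1. Bundles in MaaS systems

The PAYG algorithm of Xi et al. (2020) obtains a bundle from a small feasibility problem that does not involve the load of any mode. We call a rule of this kind *static*. Models in which the platform integrates the capacities of separate operators, such as that of Yao et al. (2026), concern market equilibria. To our knowledge, the worst-case cost of committing to bundles online has not been studied.

### 1.2. Mixtures with a prescribed mean

Splitting a trip among modes at a given average speed is a martingale transport problem. Beiglböck and Juillet (2016, Lemma 2.8) showed that a point mass can be served by a block of consecutive quantiles of the supply without harming the remaining demand. This settles our question when travel times are rigid, comfort is ignored and nobody cancels. We determine what happens when these restrictions are lifted.

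### 1.3. Online load balancing problems

Suppose each job lists its eligible machines, out of $M$. The optimal competitive ratio is $\Theta(\log M)$ for permanent jobs (Azar et al., 1995) and $\Theta(\sqrt M)$ for jobs that may leave (Azar et al., 1994, 1997). The first bound extends to unrelated machines (Aspnes et al., 1997), but the second does not (Armon et al., 2003). The closest result to ours is due to Bar-Noy et al. (2001), who obtained the optimal ratio $e$ for fractional jobs with nested eligible sets. They also gave a square-root lower bound for temporary jobs on tree hierarchies.

Bundles replace eligibility by constraints on averages: a mode that is too slow for a trip can still be used if a faster one compensates. Nested eligibility is a limiting case (Section 5), and the upper bounds for eligible sets do not cover such constraints.

Static rules are analogous to oblivious routing. From that literature we borrow the minimax reduction to a weighted average of loads (Räcke, 2008) and the idea of averaging least-squares solutions (Goranci et al., 2024).

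### 1.4. Our contributions

Table 1 gives the worst-case reserve factors. The constants are suprema over all fleets, and the orders of growth refer to fleets with at most $M$ modes.

**Table 1.** Optimal reserve factors. Static rules achieve the last column.

| Requests | No cancellations | Cancellations allowed |
|---|---|---|
| Rigid travel time, no tolerance | $1$ (known) | $e$ |
| Delay budget, no tolerance | $3/2$ | $e$ |
| Tolerance, strictly convex and strictly decreasing costs | $\Theta(\log M)$ | $\Theta(\log M)$ |
| Tolerance, arbitrary costs | $\Theta(\log M)$ | $\Theta(\sqrt M)$ |

- Without inconvenience tolerances, we give an explicit static rule with factor $e$ for all speeds, capacities and delay budgets (Proposition 2). If nobody cancels, an adaptive rule has factor $3/2$ (Proposition 1).
- With tolerances, we prove that every fleet has a static rule with factor $18\sqrt M$ (Proposition 4).
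- If inconvenience is strictly decreasing and strictly convex in speed, as in the data of Xi et al., a static rule has factor $18\log_2M+24$ (Proposition 5).
- We prove matching lower bounds for all online rules (Proposition 6). These adapt classical load balancing instances. The main new results are the four upper bounds above.

Section 2 states the model. Sections 3 and 4 treat requests without and with tolerances, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Bundling with mode-specific capacities

### 2.1. Motivation

Take three modes with speeds 1, 2 and 3, each with one seat-minute of capacity. A first user asks for distance 2 in time 1, and receives half a minute on each of the two extreme modes. A second user asks for distance 3 in time 1. The pooled demand $\sum D^2/T=13$ is below the pooled supply $1+4+9$, and both trips could have been served. Yet the fastest mode must now supply 1.5 seat-minutes.

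### 2.2. Problem statement

A *fleet* consists of modes $m=1,\dots,M$ with speeds $v_1>\dots>v_M>0$, inconvenience costs $\sigma_m\ge0$ per minute, and capacities $C_m>0$ in seat-minutes. A *request* has a distance $D>0$, a travel time $T$, a delay budget $\Phi\ge0$ and a tolerance $\Gamma\in[0,\infty]$. As in Xi et al. (2020), its feasible bundles are the vectors $l\in\mathbb R_+^M$ with

$$\sum_m v_ml_m=D,\qquad T\le\sum_m l_m\le T+\Phi,\qquad \sum_m\sigma_ml_m\le\Gamma. \tag{1}$$

A finite family of requests is *servable* if its members have feasible bundles whose total on each mode $m$ is at most $C_m$. An *input* is a finite sequence of bookings and cancellations in which the active requests are servable at every moment.

**Definition 1.** A *rule* knows the fleet and irrevocably assigns a feasible bundle to each request on arrival. It has *factor* $K$ if, on every input of the class considered, the active bundles never use more than $KC_m$ of any mode $m$. It is *static* if the bundle depends only on $(D,T,\Phi,\Gamma)$.

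The set (1) is convex, so an average of rules is a rule. In particular, randomized rules that bound each expected load are no stronger than deterministic ones.

A static rule only needs to be analysed on one servable family at a time. Its guarantee therefore survives cancellations. It also holds in every time slot when packages use their bundles over different periods.

### 2.3. Incentives

Consider any incentive-compatible mechanism whose accepted requests stay servable, where willingness to pay is the private information and users are indifferent among feasible bundles. Attaching a rule with factor $K$ changes neither admissions nor payments, so incentives are preserved on capacities $KC_m$.

If bids are divisible with linear values, as in PAAP, one can instead divide all allocations, bundles and payments by $K$. This divides every utility by $K$. The result is incentive-compatible, fits the original capacities, and retains a fraction $1/K$ of the welfare.

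## 3. Online bundling without inconvenience tolerance

In this section $\Gamma=\infty$. We reformulate the problem in Section 3.1, and then construct adaptive and static rules.

### 3.1. Formulation in terms of pace

Let $w_m=1/v_m$ be the *pace* of mode $m$ and $c_m=v_mC_m$ its capacity in distance. Choose units so that $\sum_mc_m=1$. The *layout* is the interval $[0,1]$ cut into consecutive pieces of lengths $c_1,\dots,c_M$.

With $d_m=v_ml_m$, a bundle is a split of $D$ whose mean pace lies in the *window* $[\alpha,\beta]=[T/D,(T+\Phi)/D]$. This section uses only that $w_1<\dots<w_M$ are real numbers and that windows are intervals. Define

$$U(k)=\sum_mc_m(k-w_m)_+,\qquad V(k)=\sum_mc_m(w_m-k)_+ .$$

By Jensen's inequality, every servable family satisfies, for all real $k$,

$$\sum_iD_i\le1,\qquad \sum_iD_i(k-\beta_i)_+\le U(k),\qquad \sum_iD_i(\alpha_i-k)_+\le V(k). \tag{2}$$

### 3.2. Adaptive rules

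The first lemma is the argument of Beiglböck and Juillet (2016), with unused supply allowed.

**Lemma 1.** *Suppose that requests with rigid paces $\alpha_i=\beta_i=x_i$ satisfy (2) and are never cancelled. Then they can be served online within the capacities.*

*Proof.* Consider the leftmost block of length $D_1$ in the layout, and let $k$ be its largest pace. Its mean pace is $k-U(k)/D_1$, which is at most $x_1$ by (2). Symmetrically, the rightmost block has mean at least $x_1$. Sliding the block gives one with mean $x_1$, which we assign to request 1.

Let $k_1$ and $k_2$ be the extreme paces of this block. Remove the block and the request. For $k\notin(k_1,k_2)$, both sides of each inequality in (2) fall by the same amount. On $[k_1,k_2]$, the new $U$ and $V$ are affine and the left sides are convex. So (2) holds for the remaining requests and capacities, and we repeat. ∎

**Proposition 1.** *Without tolerances or cancellations, every fleet has a rule with factor $3/2$.*

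*Proof.* We first find a pace $x^*$ such that, for all $k$,

$$U(x^*)+k-x^*\le\tfrac32U(k),\qquad V(x^*)+x^*-k\le\tfrac32V(k). \tag{3}$$

Let $k_1$ and $k_2$ be the paces at the points $1/3$ and $2/3$ of the layout. The function $\frac32U(k)-k$ is minimized at $k_2$, and $\frac32V(k)+k$ is minimized at $k_1$. If $k_1=k_2$, take $x^*=k_1$.

Otherwise, rescale paces affinely so that $k_1=0$ and $k_2=1$. Put $p=U(1)-U(0)\in[\frac13,\frac23]$, so that $V(0)-V(1)=1-p$. Take $x^*=(1-p)/(2p)\in[0,1]$. Convexity and $(2p-1)^2\ge0$ give

$$U(x^*)+1-x^*\le U(0)+1-\frac{(1-p)^2}{2p}\le U(0)+\tfrac32p\le\tfrac32U(1),$$

$$V(x^*)+x^*\le V(1)+1-p+px^*=V(1)+\tfrac32(1-p)\le\tfrac32V(0).$$

This proves (3).

Give request $i$ the pace $x_i$ in its window that is nearest to $x^*$. For $k\le x^*$, we have $(k-x_i)_+=(k-\beta_i)_+$. For $k>x^*$, (2) and (3) give

$$\sum_iD_i(k-x_i)_+\le k-x^*+U(x^*)\le\tfrac32U(k).$$

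The same argument applies to $V$. The rigid requests thus satisfy (2) for the capacities $\frac32c_m$, and Lemma 1 applies. ∎

### 3.3. A static rule

A *menu* is a set of modes containing $1$ and $M$, with one member designated as the *hub*. To serve a request, the menu takes the pace $x$ in the window that is nearest to the hub's pace. It realizes $x$ by mixing the two consecutive members whose paces enclose it.

**Lemma 2.** *On a servable family, the hub carries distance at most $1$. A member $m$ faster than the hub, whose next slower member is $r$, carries at most $U(w_r)/(w_r-w_m)$. The symmetric bound with $V$ holds for members slower than the hub.*

*Proof.* The first claim follows from (2). A request uses $m$ only if $x<w_r$. Then $x$ is below the hub's pace, so $x=\beta$. Its share on $m$ is therefore at most $(w_r-\beta)_+/(w_r-w_m)$. Sum over the requests using (2). ∎

We generate a random menu by a process that spends each mode's capacity at a rate proportional to these bounds. Let $q=(1-1/e)/2$, so that the middle block $[q,1-q]$ of the layout has length $1/e$.

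**Algorithm 1** (run once, before any request arrives).

1. At time $s=0$, the *stock* $c_j(0)$ of mode $j$ is the length of its piece within $[0,1-q]$.
2. The *current mode* $m(s)$ is the largest index with positive stock. Only its stock is consumed.
3. For $s<1$, the rate of consumption is $1/e$. For $s\ge1$, it is
$$\frac{U(k_s)}{e\,(k_s-w_{m(s)})},\qquad\text{where } k_s=w_{m(s-1)}.$$
4. When a mode has been current for one unit of time, its remaining stock is discarded. The process ends when no stock remains.

Each mode is current on an interval $[s',s'')$ of length at most 1. Hence $m(s-1)>m(s)$, and the rate is well defined and positive. The main point is that the stock does not run out too early.

**Lemma 3.** *Mode 1 is current for a full unit of time.*

*Proof.* All times below precede the end of the process. Let $U_s(k)=\sum_jc_j(s)(k-w_j)_+$ and $\gamma=eq=(e-1)/2$. Define

$$\eta(s)=\frac1{\gamma+1-s}\quad(s<1),\qquad \eta(s)=\frac{U(k_s)}{e\,U_s(k_s)}\quad(s\ge1).$$

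For $s<1$, this is the consumption rate divided by the total stock. For $s\ge1$, it is the rate divided by $U_s(k_s)/(k_s-w_{m(s)})$. We claim that

$$e\,\eta(s)\le\exp\int_{s-1}^s\eta(\tau)\,d\tau\qquad(s\ge1). \tag{4}$$

Fix $s$ and put $k=k_s$. The modes with index below $m(s-1)$ are untouched at time $s-1$, so $U_{s-1}(k)=U(k)$. A discard during $(s-1,s]$ can only concern mode $m(s-1)$, which has weight zero in $U_\tau(k)$. So $U_\tau(k)$ is continuous for $\tau\in[s-1,s]$, and it is constant while $w_{m(\tau)}=k$.

At the other times, with $m=m(\tau)$, the quantity $-\frac{d}{d\tau}\ln U_\tau(k)$ equals the consumption rate divided by

$$\frac{U_\tau(k)}{k-w_m}=\sum_{j\le m}c_j(\tau)\Big(1+\frac{w_m-w_j}{k-w_m}\Big).$$

This expression is at least the total stock and is nonincreasing in $k$. Since $k\le k_\tau$ for $\tau\ge1$, we get $-\frac{d}{d\tau}\ln U_\tau(k)\le\eta(\tau)$. Integration proves (4).

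Next we show that $\eta(s)<1$ for all $s\ge1$. Let $Y(s)=(\gamma+1)\exp(-\int_0^s\eta)$, which equals $\gamma+1-s$ on $[0,1]$. By (4),

$$\eta(s)\le \frac{Y(s-1)}{eY(s)},\qquad\text{so}\qquad -Y'(s)\le \frac{Y(s-1)}{e}.$$

For $\tau\in[0,1]$, integration gives $eY(1+\tau)\ge e\gamma-(\gamma+1)\tau+\tau^2/2$. Therefore

$$eY(1+\tau)-Y(\tau)\ge2\gamma^2-1-\gamma\tau+\tfrac12\tau^2\ge\tfrac32\gamma^2-1>0,$$

and $\eta<1$ on $[1,2]$. Suppose that $s^*=\inf\{s\ge1:\eta(s)\ge1\}$ is finite. Then $s^*\ge2$, and the integral in (4) is less than 1 at $s^*$. By continuity it is less than 1 near $s^*$, so $\eta<1$ there. This is a contradiction.

Finally, suppose that mode 1 is exhausted in less than one unit of time. This happens after time 1, because $1/e<1-q$. As its stock tends to zero, $\eta(s)\ge c_1/(e\,c_1(s))$ tends to infinity, which is impossible. ∎

**Proposition 2.** *Without tolerances, every fleet has a static rule with factor $e$.*

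*Proof.* Run Algorithm 1, and run its mirror image $m'(s)$ with all paces negated. Draw $\xi$ uniformly from $(0,1)$. Except for finitely many $\xi$, both $m(\xi)$ and $m'(1-\xi)$ are the mode at the point $1-q-\xi/e$ of the layout. Make this mode the hub.

The faster members are $m(\xi+1),m(\xi+2),\dots$ and the slower members are $m'(2-\xi),m'(3-\xi),\dots$, taken until the processes end. By Lemma 3, these sequences reach modes $1$ and $M$, so we obtain a menu.

Fix a mode $j$ and apply Lemma 2. Its expected load as the hub is at most $e$ times its length within $[q,1-q]$. Its expected load as a faster member is at most

$$\int_{\{s\ge1:\ m(s)=j\}}\frac{U(k_s)}{k_s-w_j}\,ds .$$

This is $e$ times its stock consumed after time 1, hence at most $e$ times its length within $[0,q]$. Likewise, its expected load as a slower member is at most $e$ times its length within $[1-q,1]$. The total is at most $ec_j$. Averaging the bundles over $\xi$ gives the rule. ∎

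Only $O(M)$ distinct menus occur. If the regulator draws one at random instead of averaging, each trip uses at most two modes and the bound holds for expected loads.

## 4. Online bundling with inconvenience tolerance

We now allow all requests of the form (1), and write $u_m=l_m/C_m$ for utilization. Section 4.1 treats arbitrary costs $\sigma_m$, and Section 4.2 treats convex ones.

### 4.1. Arbitrary inconvenience costs

Without cancellations, the exponential potential of Aspnes et al. (1997) applies. We include the short argument.

**Proposition 3.** *Without cancellations, every fleet has a rule with factor $2\ln(2M)$.*

*Proof.* Let $L^i$ be the utilization vector after request $i$. Choose the feasible $u^i$ that minimizes $\Psi_i=\sum_m\exp(L^i_m/2)$. Let $\bar u^1,\dots,\bar u^n$ serve the first $n$ requests within capacity. Convexity, first-order optimality and monotonicity of the loads give, in turn,

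$$\Psi_i-\Psi_{i-1}\le\tfrac12\sum_me^{L^i_m/2}u^i_m\le\tfrac12\sum_me^{L^i_m/2}\bar u^i_m\le\tfrac12\sum_me^{L^n_m/2}\bar u^i_m .$$

Summing gives $\Psi_n-M\le\Psi_n/2$, so $\Psi_n\le2M$. ∎

For a static rule, let $\kappa_m$ be the supremum of the utilization of mode $m$ over servable families. It is convex in the rule. The next lemma holds for any convex sets of allowed bundles.

**Lemma 4.** *Suppose that for each strictly positive probability vector $\lambda$, some static rule has $\sum_m\lambda_m\kappa_m\le K$. Then for every $K'>K$, a finite average of these rules has factor $K'$.*

*Proof.* Otherwise, the convex hull of their vectors $\kappa$ misses the open convex set $\{\kappa:\max_m\kappa_m<K'\}$. Separation gives a probability vector $\lambda$ with $\lambda\cdot\kappa\ge K'$ for all of them. Applying the hypothesis to $(1-\epsilon)\lambda+(\epsilon/M)\mathbf 1$ yields $(1-\epsilon)K'\le K$, which fails for small $\epsilon$. ∎

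The constraints (1) involve only three linear forms. We exploit this through the sampling method of Clarkson and Shor (1989).

**Lemma 5.** *Let $z_1,\dots,z_M\in\mathbb R^3$ have positive weights $\omega_m$ summing to 1. Let $\delta_{mj}$ be the least weight of a closed halfspace containing $z_m$ and $z_j$. Then $\sum_{m,j}\omega_m\omega_j\delta_{mj}^{-1/2}<6.3$.*

*Proof.* In a list of $N\ge4$ points, call two entries *separable* if some halfspace contains them and no other entry. We claim that at most $4N$ pairs are separable. Separations can be made strict, so we may perturb the points into general position.

A separable pair of vertices of the convex hull is an edge, because the vertices in a halfspace induce a connected subgraph. By Euler's formula, the hull has at most three times as many edges as vertices. Any other point lies in the convex hull of four vertices, and every halfspace containing it contains one of them. It therefore belongs to at most four separable pairs. The claim follows.

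Draw $N=n+2$ indices independently from $\omega$, and let $\delta$ be the value $\delta_{mj}$ for the first two. Given these two, they are separable with probability at least $(1-\delta)^n$. By symmetry,

$$\mathbb E(1-\delta)^n\le\min\{1,\,8/(n+1)\}.$$

Now $\delta^{-1/2}=\sum_{n\ge0}t_n(1-\delta)^n$ with $t_n=\binom{2n}{n}4^{-n}$. The identities $t_n=2(n+1)t_{n+1}-2nt_n$ and $t_n/(n+1)=2(t_n-t_{n+1})$ give

$$\mathbb E\,\delta^{-1/2}\le\sum_{n<8}t_n+\sum_{n\ge8}\frac{8t_n}{n+1}=32t_8<6.3.\qquad∎$$

**Proposition 4.** *Every fleet has a static rule with factor $18\sqrt M$.*

*Proof.* Given $\lambda$, put $\omega_m=\lambda_m/2+1/(2M)$. Consider the rule that chooses the feasible $u$ minimizing $\|u\|^2=\sum_m\omega_mu_m^2$. Note that $u\neq0$, since $D>0$.

Let $z_m=C_m(v_m,1,\sigma_m)/\omega_m$. The Karush–Kuhn–Tucker conditions give a vector $y\in\mathbb R^3$, depending on the request, with $u_m=(y\cdot z_m)_+$ for all $m$.

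Suppose that $u_m\ge u_j>0$. The halfspace $\{z:y\cdot z\ge u_j\}$ contains $z_m$ and $z_j$, so $\delta_{mj}u_j^2\le\|u\|^2$. Also $u_m^2\le2M\|u\|^2$. Hence, for all $m$ and $j$,

$$u_mu_j\le\sqrt{2M}\;\delta_{mj}^{-1/2}\|u\|^2 .$$

For any feasible $\bar u$, first-order optimality gives $\|u\|^2\le\sum_j\omega_ju_j\bar u_j$. Therefore

$$u_m\le\sum_j\omega_j\frac{u_mu_j}{\|u\|^2}\,\bar u_j\le\sqrt{2M}\sum_j\omega_j\delta_{mj}^{-1/2}\,\bar u_j .$$

The coefficients on the right do not depend on the request. Summing over a servable family gives $\kappa_m\le\sqrt{2M}\sum_j\omega_j\delta_{mj}^{-1/2}$. Since $\lambda\le2\omega$, Lemma 5 yields $\lambda\cdot\kappa\le12.6\sqrt{2M}<18\sqrt M$. Apply Lemma 4. ∎

### 4.2. Convex inconvenience costs

**Definition 2.** A fleet is *convex* if the points $(v_m,\sigma_m)$ lie on the graph of a strictly decreasing, strictly convex function.

The five modes used by Xi et al. (2020) have speeds $0.5, 0.3, 0.25, 0.18, 0.1$ and costs $0, 0.5, 1, 2, 6$. They form a convex fleet.

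**Proposition 5.** *Every convex fleet has a static rule with factor $18\log_2M+24$.*

We use the notation of Section 3.1. The inconvenience per unit of distance, $\psi_m=w_m\sigma_m$, is strictly increasing and strictly convex in $w_m$. We first drop the upper bound on travel time and construct *relaxed bundles*, which satisfy

$$\sum_md_m=D,\qquad\sum_mw_md_m\ge T,\qquad\sum_m\psi_md_m\le\Gamma .$$

We may replace $\Gamma=\infty$ by $D\psi_M$. Put $p_m=(1,w_m,\psi_m)$, and add the slack vectors $p_0=(0,-1,0)$ and $p_{M+1}=(0,0,1)$. A relaxed bundle then expresses $(D,T,\Gamma)$ as a nonnegative combination of $p_0,\dots,p_{M+1}$.

Monotonicity and convexity give $\det(p_a,p_j,p_b)>0$ whenever $a<j<b$. So these vectors span the cone over a convex polygon. The linear functional $h_{ab}=\det(p_a,\cdot\,,p_b)$, which we call a *chord*, is positive at $p_j$ for $a<j<b$, zero for $j\in\{a,b\}$, and negative for all other $j$.

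For $i<i'<j<j'$, Cramer's rule shows that a positive combination of $p_i,p_j$ equals a positive combination of $p_{i'},p_{j'}$. Hence, for every linear functional $g$,

$$g(p_i)\le0,\quad g(p_{i'})\ge0,\quad g(p_{j'})\ge0\quad\Longrightarrow\quad g(p_j)\ge0. \tag{5}$$

We triangulate the polygon by *insertions*, starting from the interval $(0,M+1)$. Inserting $m$ into $(a,b)$ creates the triangle $\{a,m,b\}$ and the intervals $(a,m)$ and $(m,b)$. Once every mode is inserted, we obtain a static rule: express $(D,T,\Gamma)$ using a triangle whose cone contains it.

A *certificate* for inserting $m$ into $(a,b)$ is a linear functional $h$ that is nonnegative on $p_a,\dots,p_b$, positive at $p_m$, and nonpositive at both slack vectors. Every triangle containing $m$ has its vertices in $[a,b]$. So if $d_m>0$, then for every feasible bundle $\bar d$,

$$d_mh(p_m)\le h(D,T,\Gamma)\le\sum_{j=1}^M\bar d_j\,h(p_j)_+.$$

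Summing over a servable family gives

$$\kappa_m\le\frac{\sum_{j=1}^Mc_jh(p_j)_+}{c_mh(p_m)}. \tag{6}$$

**Lemma 6.** *Let $\lambda$ be a strictly positive probability vector, and let $\mu$ lie in an interval $I$ of modes not yet inserted. Some sequence of insertions inside $I$, ending with $\mu$, satisfies*
$$\sum_{m\text{ inserted}}\lambda_m\kappa_m\le18\sum_{j\in I}\lambda_j,$$
*however the triangulation is completed.*

*Proof.* For a functional $h$, let $\rho_h(j)=c_jh(p_j)_+/\lambda_j$ for $1\le j\le M$. We always scale $h$ so that $\max_j\rho_h(j)=1$. Say that $h$ *leans left* if some maximizer is at most $\mu$, and *leans right* if some maximizer is at least $\mu$.

Let $(a,b)$ denote the current interval containing $\mu$. The construction proceeds in rounds. It stops as soon as $\mu$ is inserted, and the current interval is then regarded as empty. We describe a round in which $h_{ab}$ initially leans left; the other case is the mirror image.

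- *Ordinary steps.* While $h=h_{ab}$ leans left, insert the largest $m\le\mu$ with $\rho_h(m)\ge\frac12$. This $m$ becomes the new $a$.
- *Closing step.* The last chord used leans left and the current chord leans right. By continuity, some nonnegative combination $h$ of the two leans both ways. Insert the smallest $m\ge\mu$ with $\rho_h(m)\ge\frac12$. Then insert the largest $m\le\mu$ with $\rho_h(m)\ge\frac12$, if it lies in the current interval.

In each step, $h$ is a certificate and $\rho_h$ vanishes outside $I$. By (6), each insertion has $\lambda_m\kappa_m\le2\sum_j\lambda_j\rho_h(j)$. It thus suffices to show, for each $j\in I$, that the values $\rho_h(j)$ sum to at most 9 over all insertions.

Fix $j$, and call a step *early* if $j$ is still in the current interval after it. We make two comparisons.

(i) Let $h,h'$ be consecutive certificates in a left round, with $h'$ early. Write $h=h_{ab}$, and let $i'\le\mu$ maximize $\rho_{h'}$. Then $a<i'<j<b$. If $h'$ belongs to an ordinary step, then $\rho_h(i')<\frac12$. So $g=h'-2h$ is nonpositive at $p_a$, positive at $p_{i'}$ and zero at $p_b$. By (5), $\rho_{h'}(j)\ge2\rho_h(j)$. If $h'$ belongs to the closing step, the same argument with $g=h'-h$ gives $\rho_{h'}(j)\ge\rho_h(j)$. Right rounds are symmetric.

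(ii) Let $h,h'$ be the closing certificates of consecutive rounds, with $h'$ early. Let $(a,b)$ be the current interval between the two rounds. Then $\rho_{h'}$ has maximizers $i',j'$ with $a<i'<j<j'<b$. Moreover, $\rho_h<\frac12$ throughout $(a,b)$, and $h'(p_a)\le0\le h(p_a)$. Applying (5) to $h'-2h$ gives $\rho_{h'}(j)\ge2\rho_h(j)$.

We now add up the values $\rho_h(j)$.

- Each early closing step has value below $\frac12$. By (ii), these values sum to at most 1. With two insertions per step, they contribute at most 2.
- By (i), the ordinary steps of such a round sum to at most twice its closing value. They contribute at most 2 in total.
- The remaining early steps are ordinary steps of a single round. By (i), they contribute at most 2.
- Among the steps that are not early, only the first, and a closing step directly after it, can have a positive value. They contribute at most 3.

The total is at most 9. ∎

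*Proof of Proposition 5.* Apply Lemma 6 with $\mu$ the middle mode of the interval, and recurse on the resulting intervals. There are at most $\log_2(2M)$ levels, and the intervals of each level are disjoint. So $\lambda\cdot\kappa\le18\log_2(2M)$. By Lemma 4, some static rule produces relaxed bundles $d^+$ with factor $18\log_2(2M)+\frac12$.

It remains to restore the upper bound on time. Proposition 2 gives a static split $d^1$ of $D$ with time at most $T+\Phi$ and factor $e$. Applied with $\psi$ in place of $w$, it gives a static split $d^2$ with inconvenience at most $\Gamma$ and factor $e$. Define $d^-$ by

$$\sum_{j\le m}d^-_j=\max\Big\{\sum_{j\le m}d^1_j,\ \sum_{j\le m}d^2_j\Big\}.$$

Then $0\le d^-\le d^1+d^2$. Since $w$ and $\psi$ are both increasing, $d^-$ has time at most $T+\Phi$ and inconvenience at most $\Gamma$.

Use $d^+$ if its time is at most $T+\Phi$. Otherwise, use the convex combination of $d^+$ and $d^-$ with time exactly $T+\Phi$. This bundle is feasible and is at most $d^++d^1+d^2$. The claim follows because $18.5+2e<24$. ∎

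## 5. Lower bounds on the reserve factors

**Proposition 6.** *In each case below, for every number $K$ smaller than the stated bound, there is a fleet on which no rule has factor $K$.*

*(a) Without tolerances or cancellations: $3/2$.*

*(b) Without tolerances, with cancellations: $e$.*

*(c) For convex fleets of at most $M\ge2$ modes, without cancellations: $1+\frac12\lfloor\log_2(M-1)\rfloor$.*

*(d) For fleets of at most $M\ge3$ modes, with cancellations: $\frac12\lfloor\sqrt{M-2}\rfloor$.*

*Parts (b)–(d) hold even if all delay budgets are zero.*

*Proof.* (a) Take two modes, each with distance capacity 1. Book distance 1 with window $[w_1,w_2]$. Then book distance 1 at the exact pace of the more heavily loaded mode.

For the other parts, we embed eligibility constraints in (1). Fix a small $\epsilon>0$, and include a *filler* mode with speed 1, no inconvenience and sufficiently large capacity. Every other mode has a *grade* $(a_m,b_m)$ of nonnegative integers, with

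$$v_m=1+\epsilon^{a_m},\qquad\sigma_m=\epsilon^{a_m-b_m}.$$

We measure its load and capacity in *work*, $x_m=\epsilon^{a_m}l_m$. A request of grade $(a,b)$ and size $s$ has $T=s\epsilon^{-a}$, $D=T+s$, $\Phi=0$ and $\Gamma=s\epsilon^{-b}$. After the filler is eliminated, (1) reads

$$\sum_mx_m=s,\qquad\sum_m\epsilon^{a-a_m}x_m\le s,\qquad\sum_m\epsilon^{b-b_m}x_m\le s .$$

Call $m$ *eligible* if $a_m\le a$ and $b_m\le b$. Every split of $s$ among eligible modes is feasible. Conversely, every feasible bundle puts work at least $(1-2\epsilon)s$ on eligible modes. In each part, we let $\epsilon\to0$ at the end.

(b) We use the nested sets of Bar-Noy et al. (2001), with random cancellations. Take $n$ modes with $a_m=m$ and unit capacity, and drop the tolerance. A request of *level* $a=k$ has eligible modes $1,\dots,k$. Fix a positive rational $\theta<e$, and give all requests a common size that divides the amounts below.

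The input has stages $y=n,n-1,\dots,2$. In stage $y$, for each $k>y$, cancel uniformly random requests of level $k$ until their active size is $\theta(y-1)/k$. Then book requests of level $y$ with total size $\theta(y-1)/y$. For $t\ge y$, the active size of the levels up to $t$ is at most

$$\theta(y-1)\ln\frac{t}{y-1}\le t.$$

By Hall's condition, the active requests are always servable.

Let $\pi_k(m)$ be the expected fraction of the booked work of level $k$ that the rule places on mode $m$. The cancellations at level $k$ are independent of this placement. Taking expectations after stage $y$ gives

$$\theta(y-1)\sum_{k\ge y}\frac{\pi_k(m)}{k}\le K.$$

Take $y=\max\{m,2\}$, divide by $y-1$, and sum over $m$. Since $\sum_{m\le k}\pi_k(m)\ge1-2\epsilon$, we obtain

$$\theta(1-2\epsilon)(H_n-1)\le K(1+H_{n-1}),$$

where $H_n$ is the harmonic number. Let $n\to\infty$ and $\theta\to e$.

(c) We use the halving argument of Azar et al. (1995). Take $n=2^L\le M-1$ modes, with $L$ maximal, of grades $(m,n+1-m)$ and unit capacity. Every block of consecutive modes is an eligible set.

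Start with the block of all $n$ modes. While the block has $2^j\ge2$ modes, book a request of size $2^{j-1}$ for it and move to its more heavily loaded half. The other half could have served that request. The average load of the current block grows by at least $(1-2\epsilon)/2$ each time. A final unit request for the last mode gives $K\ge(1-2\epsilon)(1+L/2)$.

All modes, including the filler, lie on the parabola $\sigma=\epsilon^{-n-1}(v-1)^2$. Add $B(2-v_m)$ to each $\sigma_m$ and $B(2T-D)$ to each $\Gamma$. This leaves (1) unchanged, and for large $B$ the fleet is convex.

(d) We follow the pattern of Azar et al. (1994). Let $S=\lfloor\sqrt{M-2}\rfloor$. Take a *centre* of grade $(0,0)$ and capacity $S$, and $S^2$ *leaves* of grades $(i,S^2+1-i)$ and capacity 1. For each leaf in turn, book $S+1$ unit requests of its grade. Only that leaf and the centre are eligible.

If each of these requests puts more than $\frac12-\epsilon$ on the leaf, then $K\ge S(\frac12-\epsilon)$ and we stop. Otherwise, one of them puts at least $\frac12-\epsilon$ on the centre. Keep it and cancel the others. The active requests stay servable, since each kept request could use its own leaf. After all $S^2$ leaves, the centre has utilization at least $S(\frac12-\epsilon)$. ∎

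Lemma 1 and Propositions 1–6 together give every entry of Table 1.

## 6. Conclusion and remarks

### 6.1. Conclusion

If users specify only distance and time, a reserve factor of $e$ lets the regulator commit to bundles without tracking any provider's load. This holds for any number of modes, and tracking loads cannot improve the worst case once users may cancel. An inconvenience tolerance makes the worst-case factor grow with the number of modes. With cancellations, the growth is logarithmic for convex fleets and of order $\sqrt M$ in general.

### 6.2. Remarks and future research

As in Xi et al. (2020), speeds are constant and trips are divisible. Capacities count seat-minutes per period, and we do not schedule individual vehicles. The lower bounds (b)–(d) use modes of very different scales, so a particular fleet may need much less reserve.

The rules of Section 3 are explicit. Propositions 4 and 5 prove existence through Lemma 4. We make no claim about the running time of that averaging, and we have not optimized their constants.

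Two questions remain open. The lower bound $e$ uses unannounced cancellations, and we do not know the optimal constant when every package declares its period at booking. We also do not know whether static rules retain the order $\sqrt M$ when users state a second tolerance, for example on emissions.
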